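# First-order regret bounds for convex semi-bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online optimization over an arbitrary convex set in $\mathbb R^d$ when the loss is a sum of $d$ convex functions, one per coordinate, and the learner sees only their values at the point it has chosen. With linear functions, this is the combinatorial semi-bandit problem. With convex functions, existing methods give a regret of $\tilde O(dT^{2/3})$ or $\tilde O(d^{5/2}\sqrt T)$ after $T$ rounds. We give an algorithm with regret $\tilde O(\sqrt{dL_T^*}+d)$, where $L_T^*$ is the total loss of the best action. Up to logarithmic factors, this cannot be improved even for linear losses under full information. For explicitly given polytopes, we also give a polynomial-time algorithm that attains the optimal worst-case rate $\tilde O(d\sqrt T)$, together with a first-order bound whose leading term is within a factor $\tilde O(d^{1/8})$ of optimal.

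**Keywords:** online learning, semi-bandit feedback, bandit convex optimization, resource allocation, first-order bounds

## 1. Introduction

Consider an operator who repeatedly sets the transmission power of $d$ links in a wireless network. The powers must satisfy budgets and interference limits, which tie all the links together. Each link suffers a loss that is convex in its power, reflecting diminishing returns, and that changes unpredictably over time. Afterwards, each link reports the loss that it suffered, but not what it would have suffered at any other power. Splitting traffic over congested edges leads to the same problem, as does dividing a budget among advertising channels.

Formally, the learner is given a horizon $T\ge2$ and a compact convex set $\mathcal K\subseteq[0,1]^d$. An oblivious environment fixes convex functions $f_{t,i}:[0,1]\to[0,1]$, which need not be smooth or Lipschitz. In round $t$, the learner picks $X_t\in\mathcal K$ and suffers
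$$\ell_t(X_t)=\sum_{i=1}^d f_{t,i}(X_{t,i}).$$
It then observes numbers $Z_{t,1},\dots,Z_{t,d}\in[0,1]$. Given the history $\mathcal F_{t-1}$ and the learner's random draws in round $t$, the mean of $Z_{t,i}$ is $f_{t,i}(X_{t,i})$. The noise may be absent, and it may be correlated across components. We call this a *convex semi-bandit* problem, and measure performance by the expected regret
$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(X_t)\Big]-L_T^*,\qquad L_T^*=\inf_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$
A combinatorial semi-bandit with decision set $\mathcal S\subseteq\{0,1\}^d$ is the case of linear losses on $\mathcal K=\operatorname{conv}(\mathcal S)$, where a fractional point is played by drawing a vertex with that mean.

The linear case is well understood. Audibert et al. (2014) found the minimax regret $\Theta(\sqrt{mdT})$ for actions with at most $m$ nonzero components. Neu (2015) proved the first *first-order* bound, of order $m\sqrt{dL_T^*\log(d/m)}$, in which the loss of the best action takes the place of the horizon. Subsequent work (Lykouris et al., 2018; Wei and Luo, 2018; Bubeck and Sellke, 2020) brought this down to $\tilde O(\sqrt{dL_T^*})$, and Yin et al. (2026) treat realizable contextual problems. In all these results, a component is either used or not, and one observation reveals its whole loss function.

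For convex components, we know of two general approaches. The first is to discretize each coordinate and run a linear algorithm, which gives $\tilde O(dT^{2/3})$ for Lipschitz losses (cf. Zuo and Joe-Wong, 2021). The second is to add up the observations and use bandit convex optimization. The best bound for that problem is $\tilde O(d^{3/2}\sqrt T)$ for losses in $[0,1]$ (Bakhtiari et al., 2026), which becomes $\tilde O(d^{5/2}\sqrt T)$ for ours. If $\mathcal K$ were a box, one could run $d$ copies of a one-dimensional algorithm (Bubeck et al., 2015, 2021). Under constraints, however, a coordinate cannot be explored without moving the others.

In this paper, we show that neither the curvature nor the constraints cost more than logarithmic factors. Our main result is an algorithm that, without knowing $L_T^*$, guarantees
$$R_T=\tilde O\big(\sqrt{dL_T^*}+d\big)$$
on every convex set. The same bound holds for integer flows and other integrally convex sets, regardless of the capacities. This algorithm is not computationally efficient in general. We therefore give a second one, which runs in polynomial time on explicitly given polytopes. Under exact or uncorrelated feedback, it guarantees
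$$R_T=\tilde O\Big(\min\big\{d\sqrt T,\ d^{5/8}\sqrt{L_T^*}\big\}+d^{3/2}\Big).$$
Its worst-case rate is optimal for all $T\ge d$.

Finally, resource allocation with componentwise feedback has also been studied in stochastic models. These results use further structure, such as a parametric form of the returns (Dagan and Crammer, 2018) or observations of gradients (Fontaine et al., 2020), and do not apply to our setting.

## 2. From linear to convex components: Sampling halfway

Both algorithms follow the regularized leader (FTRL) on estimated losses. We analyze them with the following standard bound, proved in the Appendix.

**Lemma 1.** *Let $0\le\Psi_1\le\dots\le\Psi_T$ and $\hat\ell_1,\dots,\hat\ell_T$ be functions on a set $\mathcal U$, and let $u_t$ minimize $F_t=\Psi_t+\sum_{s<t}\hat\ell_s$. Define*
$$\Delta_t=\sup_{u\in\mathcal U}\big\{\hat\ell_t(u_t)-\hat\ell_t(u)-F_t(u)+F_t(u_t)\big\}.$$
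*Then $\sum_t\big(\hat\ell_t(u_t)-\hat\ell_t(u)\big)\le\Psi_T(u)+\sum_t\Delta_t$ for all $u\in\mathcal U$.*

To reach our goal, the regularizer must have polylogarithmic range per coordinate. At the same time, $\Delta_t$ must be controlled by the learner's own loss.

Suppose that the learner holds a distribution on $\mathcal K$ with mean $\mu$, and draws $Y$ from it. The midpoint $M=(\mu+Y)/2$ lies in $\mathcal K$, whatever the constraints are. Now look at a single coordinate with loss $f$. If $y$ is on the same side of $\mu$ as $Y$ and $|Y-\mu|\le2|y-\mu|$, then $M$ lies between $\mu$ and $y$. Convexity then gives
$$2\big(f(M)-f(\mu)\big)\le|Y-\mu|\cdot\frac{f(y)-f(\mu)}{|y-\mu|}.\tag{1}$$
Thus, if we cut the line into shells of geometrically growing width around $\mu$, a sample from a shell bounds the loss from below on that entire shell. Each coordinate then behaves like logarithmically many linear components.

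For linear components, logarithmic barriers give first-order bounds (Foster et al., 2016; Wei and Luo, 2018). The difficulty is that our shells move with $\mu$, and a barrier on every interval that might become a shell has polynomial range. We resolve this by multiplying the barrier on each interval by the probability of a window around it. These weights sum to a constant at every scale. Moreover, a shell can have small weight only if it is close to $\mu$, where convexity bounds its loss by the learner's.

Playing between the mean and a sample is an idea from the one-dimensional kernel of Bubeck et al. (2021). Multiplying a local regularizer by a probability is the dilation used for games on trees (Hoda et al., 2010).

## 3. The algorithm: FTRL with midpoint sampling and windowed barriers

We rescale the coordinates so that each ranges over all of $[0,1]$ on $\mathcal K$, and discard constant ones. Let $n=\lceil\log_2(4dT^2)\rceil$. Let $x^\circ$ be the average of $2d$ points of $\mathcal K$ that attain the extreme values of the coordinates, and set
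$$\mathcal K'=(1-1/T)\mathcal K+x^\circ/T.$$
The coordinates of points in $\mathcal K'$ are at least $1/(2dT)$ away from $0$ and $1$. On this range, every $f_{t,i}$ is $2dT$-Lipschitz. Fix a finite $\mathcal Y\subseteq\mathcal K'$ that covers $\mathcal K'$ to within $2^{1-n}$ in the supremum norm. Shrinking and covering each cost at most $1/T$ per component and round, so
$$\min_{y\in\mathcal Y}\sum_t\ell_t(y)\le L_T^*+2d.\tag{2}$$

A *dyadic interval* has the form $I=[j2^{-k},(j+1)2^{-k})\subseteq[0,1)$, with *level* $k\in\{1,\dots,n\}$. Let $\mathcal I_i$ be the family of those that contain $y_i$ for some $y\in\mathcal Y$. For $x\in I$, let $\theta=(x-\inf I)/|I|$ and define
$$\phi_{I,+}(x)=\frac{1+\theta}2,\qquad\phi_{I,-}(x)=\frac{2-\theta}2.$$
Both functions are zero outside $I$. For a distribution $p$ on $\mathcal Y$, a draw $Y\sim p$, and $I\in\mathcal I_i$, let
$$a_{I,\pm}=\mathbb E\,\phi_{I,\pm}(Y_i),\qquad w_I=\mathbb P\big[\operatorname{dist}(Y_i,I)\le19|I|\big].$$
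The regularizer of coordinate $i$ is
$$\Phi_i(p)=\sum_{I\in\mathcal I_i}\sum_{\pm}\psi(a_{I,\pm},w_I),\qquad\psi(a,w)=w\log\frac wa+w\log w,$$
with $\psi(0,0)=0$ and $\psi(0,w)=\infty$ for $w>0$. It is convex and lower semicontinuous.

Given the mean $\mu$ of $p$, call a dyadic interval *separated* if $\operatorname{dist}(\mu_i,I)\ge|I|$. The *shells* of coordinate $i$ are the maximal separated intervals that belong to $\mathcal I_i$. For a shell $I$, define
$$\pi_I=\mathbb P[Y_i\in I],\qquad h_I(x)=\frac{|x-\mu_i|\,\mathbb 1\{x\in I\}}{\mathbb E\big[|Y_i-\mu_i|\,\mathbb 1\{Y_i\in I\}\big]}.$$
Lemma 10 below shows that the denominator is positive for the distributions that we use. Finally, write $\Lambda_{t,i}=\sum_{s\le t}Z_{s,i}$.

> **Algorithm 1: FTRL-Mid.** For $t=1,\dots,T$:
>
> 1. Set $\eta_{t,i}=\sqrt{n/(64n+\Lambda_{t-1,i})}$, and let $p_t$ minimize
> $$\sum_{i=1}^d\Big(\frac{\Phi_i(p)}{\eta_{t,i}}+\sum_{s<t}\mathbb E_{Y\sim p}\,\hat\ell_{s,i}(Y_i)\Big).$$
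> 2. Let $\mu$ be the mean of $p_t$. Draw $Y\sim p_t$ and a fair coin $B\in\{0,1\}$. Play $(\mu+Y)/2$ if $B=1$, and $\mu$ otherwise.
> 3. For each $i$, set $\hat\ell_{t,i}=\sum_Ic_Ih_I$, where $I$ runs over the shells of coordinate $i$ and
> $$c_I=4Z_{t,i}\big(B\,\mathbb 1\{Y_i\in I\}-(1-B)\pi_I\big).$$

Step 1 depends on $p$ only through its one-dimensional marginals. It is a convex program of polynomial size when $\mathcal Y$ is the set of paths in a small acyclic graph, as can be arranged for the budget constraint $\sum_ix_i\le m$. In general, it involves minimizing nonconvex separable functions over $\mathcal Y$. Section 6 shows how to avoid this.

### 3.1 Some properties of FTRL-Mid

In this section, we fix a round and a coordinate, drop their indices, and condition on the past. We write $M=(\mu+Y)/2$. The learner's expected loss on the coordinate is
$$\lambda=\tfrac12f(\mu)+\tfrac12\mathbb Ef(M).$$

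**Lemma 2.** *The shells are disjoint, and there are at most $4n$ of them. Each satisfies $|I|\le\operatorname{dist}(\mu,I)<3|I|$. If the coordinate $y$ of a point of $\mathcal Y$ lies in no shell, then $|f(y)-f(\mu)|\le1/T$ and $|f(\frac{\mu+y}2)-f(\mu)|\le1/(2T)$.*

*Proof.* Dyadic intervals are nested or disjoint, so maximal ones are disjoint. The parent of a shell is not separated, which gives the upper bound on the distance. This leaves room for two shells per level on each side of $\mu$.

If $y$ is in no shell, its interval of level $n$ is not separated, so $|y-\mu|\le2^{1-n}$. The last claim follows from the Lipschitz bound. ∎

The next lemma shows that the estimated regret is at least the true regret, up to a negligible term.

**Lemma 3.** *Let $\bar\ell$ be the expectation of the function $\hat\ell$. For the coordinate $y$ of any point of $\mathcal Y$,*
$$\lambda-f(y)\le\mathbb E\,\bar\ell(Y)-\bar\ell(y)+2/T.$$

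*Proof.* The definition of $c_I$ gives $\mathbb Ec_I=2\,\mathbb E[(f(M)-f(\mu))\mathbb 1\{Y\in I\}]$. If $y$ and $Y$ are in the same shell $I$, then $|Y-\mu|\le|y-\mu|+|I|\le2|y-\mu|$, so (1) applies. Integrating (1) over $\{Y\in I\}$ gives $\bar\ell(y)\le f(y)-f(\mu)$. Outside the shells, $\bar\ell$ vanishes. By Lemma 2, we thus always have
$$\bar\ell(y)\le f(y)-f(\mu)+1/T.$$
On the other hand, $\mathbb Eh_I(Y)=1$, so Lemma 2 also gives
$$\mathbb E\,\bar\ell(Y)=\sum_I\mathbb Ec_I\ge2\big(\mathbb Ef(M)-f(\mu)\big)-1/T\ge\lambda-f(\mu)-1/T.$$
The last step uses $\mathbb Ef(M)\ge f(\mu)$, which is Jensen's inequality. Subtracting the two bounds concludes the proof. ∎

The second property is the source of the first-order bound.

**Lemma 4.** *Summing over the shells, $\mathbb E\sum_Ic_I^2/w_I\le80n\lambda$.*

*Proof.* Since $Z^2\le Z$,
$$\mathbb Ec_I^2\le8\,\mathbb E\big[f(M)\mathbb 1\{Y\in I\}\big]+8f(\mu)\pi_I^2.$$
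As $\pi_I\le w_I$ and $\sum_I\pi_I\le1$, the second terms contribute at most $8f(\mu)$. For the first terms, let $r=\mathbb E|Y-\mu|$ and distinguish two kinds of shells.

Suppose that $|I|>r/8$. By Markov's inequality, $|Y-\mu|\le2r<16|I|$ with probability at least $1/2$. Hence $w_I\ge1/2$, and these shells together contribute at most $16\,\mathbb Ef(M)$.

Suppose now that $|I|\le r/8$, and that $I$ is to the right of $\mu$; the other side is symmetric. On $\{Y\in I\}$, we have $M\in[\mu,\mu+r/4]$. The variable $\max\{M,\mu\}$ has mean $\mu+r/4$, so Jensen's inequality and nonnegativity give
$$f(\mu+r/4)\le\mathbb Ef(\max\{M,\mu\})\le\mathbb Ef(M)+f(\mu)=2\lambda.$$
Also $f(\mu)\le2\lambda$, and so $f\le2\lambda$ on $[\mu,\mu+r/4]$. Such a shell contributes at most $16\lambda\pi_I/w_I\le16\lambda$.

The total is at most $32\lambda+64n\lambda\le80n\lambda$. ∎

## 4. Regret bounds

Our key theorem bounds the regret in terms of the learner's losses on the individual components.

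**Theorem 5.** *For every compact convex $\mathcal K$ and all convex losses, FTRL-Mid satisfies*
$$R_T\le490\,n^{3/2}\sum_{i=1}^d\sqrt{\mathbb E\Lambda_{T,i}}+1400\,dn^2.$$

The proof is given in Section 5. Our main result follows at once.

**Corollary 6.** *FTRL-Mid satisfies*
$$R_T=O\Big(\sqrt{dL_T^*}\,\log^{3/2}(dT)+d\log^3(dT)\Big).$$

*Proof.* Let $x=\sum_i\mathbb E\Lambda_{T,i}=L_T^*+R_T$. By the Cauchy–Schwarz inequality, $x\le L_T^*+c+a\sqrt x$ with $a=490n^{3/2}\sqrt d$ and $c=1400dn^2$. Hence $\sqrt x\le\sqrt{L_T^*+c}+a$, and $R_T\le a\sqrt{L_T^*}+a\sqrt c+a^2+c$. ∎

The result extends to indivisible resources. A set $\mathcal S\subseteq\mathbb Z^d$ is *integrally convex* if every $x\in\operatorname{conv}(\mathcal S)$ is the mean of a random $V\in\mathcal S$ with $V_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ for all $i$ (Favati and Tardella, 1990). Examples include all subsets of $\{0,1\}^d$, the integer flows in a network, and the integer bases of a polymatroid (Murota, 2003).

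**Corollary 7.** *Let $\mathcal S\subseteq\{0,\dots,C\}^d$ be integrally convex, and let each $f_{t,i}$ be a convex sequence with values in $[0,1]$. Then the bound of Corollary 6 is attainable by playing only points of $\mathcal S$. In particular, it does not depend on $C$.*

*Proof.* Interpolate the losses linearly, run FTRL-Mid on $\operatorname{conv}(\mathcal S)$, and round its actions as in the definition. The observed losses then have the required means, and the best loss over $\operatorname{conv}(\mathcal S)$ is at most that over $\mathcal S$. ∎

Our second main result concerns computation. Suppose that $\mathcal K$ is the projection onto the first $d$ coordinates of
$$\mathcal P=[0,1]^N\cap(x_0+V),\tag{3}$$
where $V$ is a given linear subspace. Any bounded system of linear inequalities takes this form after adding slack variables and rescaling.

**Theorem 8.** *Let $\mathcal K$ be given by (3). Assume that the errors $Z_{t,i}-f_{t,i}(X_{t,i})$ are zero, or more generally are uncorrelated across $i$ given the past and the learner's draws. Then the algorithm FTRL-Gauss of Section 6 solves one explicit convex program with $O(N(d+t))$ variables in round $t$, and satisfies*
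$$R_T\le\operatorname{polylog}(NT)\cdot\Big(\min\big\{d\sqrt T,\ d^{5/8}\sqrt{L_T^*}\big\}+d^{3/2}\Big).$$

As usual, we treat such programs as solvable exactly in polynomial time. A classical construction shows that Corollary 6 and the worst-case part of Theorem 8 are optimal up to logarithmic factors.

**Proposition 9.** *Let $\mathcal K=[0,1]^d$ and $0\le L\le dT/2$. Even with full information, every algorithm has $R_T\ge\max\{\sqrt{dL/8},\,d/2\}$ on some sequence of linear losses with $L_T^*\le L$.*

*Proof.* In the first $k$ rounds, let each $f_{t,i}(x)$ be $x$ or $1-x$ according to independent fair coins. Afterwards, let all losses be zero. The learner's expected loss is $dk/2$, and $L_T^*\le dk/2$ always.

On each coordinate, the better endpoint gains half the absolute value of a sum of $k$ random signs. By Khintchine's inequality, the expected regret is at least $d\sqrt{k/8}$. If $L\ge d/2$, take $k=\lfloor2L/d\rfloor\ge L/d$. Taking $k=1$ instead gives $L_T^*=0$ and regret $d/2$. ∎

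## 5. The proof of Theorem 5

We first bound the range of the regularizer. For each $i$ and each interval of level $n$ in $\mathcal I_i$, choose a point $y\in\mathcal Y$ with $y_i$ in that interval. Let $p^\circ$ be uniform over these choices. Under $p^\circ$, every interval of every $\mathcal I_i$ has probability at least $1/(d2^n)$.

**Lemma 10.** *We have $\Phi_i\ge-58n^2$ everywhere, and $\Phi_i(p)\le112n^2$ whenever $p\ge p^\circ/T$. Under $p_t$, all the numbers $a_{I,\pm}$ and $w_I$ are positive.*

*Proof.* A point is within distance $19|I|$ of at most $40$ intervals $I$ of any one level. Thus the $w_I$ of a level sum to at most $40$.

Since $a_{I,\pm}\le w_I$, and $\log x\le x$ for $x=2^{-n}/w_I$,
$$\psi(a_{I,\pm},w_I)\ge w_I\log w_I\ge-w_I\,n\log2-2^{-n}.$$
Each level and sign therefore contributes at least $-29n$. If $p\ge p^\circ/T$, then $a_{I,\pm}\ge1/(2dT2^n)\ge2^{-2n}$. In this case $\psi(a_{I,\pm},w_I)\le2w_I\,n\log2$, and each level and sign contributes at most $56n$.

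For the last claim, move from $p_t$ towards $p^\circ$. By convexity, no term of the objective has initial slope $+\infty$. A term with $w_I=0$ would have slope $-\infty$, contradicting optimality. So $w_I>0$, and finiteness of the objective forces $a_{I,\pm}>0$. ∎

We apply Lemma 1 to distributions on $\mathcal Y$, with
$$\hat\ell_t(p)=\sum_i\mathbb E_{Y\sim p}\,\hat\ell_{t,i}(Y_i),\qquad\Psi_t=\sum_i\frac{\Phi_i+58n^2}{\eta_{t,i}}.$$

**Lemma 11.** *For all $t$, $\Delta_t\le2\sum_i\eta_{t,i}\sum_Ic_I^2/w_I$, where $I$ runs over the shells of coordinate $i$.*

*Proof.* Let $D_\psi$ be the Bregman divergence of $\psi$. A computation given in the Appendix shows that for $a,w>0$ and $z>-1$,
$$\sup_{a',w'\ge0}\Big\{\frac{zw}a(a-a')-D_\psi\big((a',w'),(a,w)\big)\Big\}=\frac{wz^2}{1+z}.\tag{4}$$
By Lemma 10, every term of the regularizer is differentiable at $p_t$. First-order optimality then bounds $F_t(p)-F_t(p_t)$ from below by the sum of the divergences of these terms, each divided by its learning rate.

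Consider a shell $I$ at distance $\kappa|I|$ to the right of $\mu_i$, so that $\kappa\ge1$. On $I$,
$$\frac{|x-\mu_i|}{|I|}=\kappa+\theta=\frac{\kappa+2}3(1+\theta)+\frac{\kappa-1}3(2-\theta).$$
Shells on the left are symmetric. Hence $h_I=\alpha_+\phi_{I,+}+\alpha_-\phi_{I,-}$, where $\alpha_\pm\ge0$ and $\alpha_+a_{I,+}+\alpha_-a_{I,-}=\mathbb Eh_I(Y_i)=1$.

Apply (4) to the two terms of $\Phi_i$ that belong to $I$, with $z_\pm=\eta_{t,i}c_I\alpha_\pm a_{I,\pm}/w_I$. Since $c_I\ge-4\pi_I\ge-4w_I$ and $\eta_{t,i}\le1/8$, we have $z_\pm\ge-1/2$. The shell therefore contributes at most
$$\frac{2w_I(z_+^2+z_-^2)}{\eta_{t,i}}\le\frac{2\eta_{t,i}c_I^2}{w_I}$$
to $\Delta_t$. The remaining divergences are nonnegative and can be dropped. ∎

We can now prove the theorem. For $x_t\in[0,1]$ with partial sums $S_t$, we have the standard inequality (Auer et al., 2002, Lemma 3.5)
$$\sum_{t\le T}\frac{x_t}{\sqrt{1+S_{t-1}}}\le2\sqrt{S_T}.\tag{5}$$
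The learning rates are predictable, and $Z_{t,i}$ has conditional mean $\lambda_{t,i}$. Lemmas 4 and 11 thus give
$$\mathbb E\sum_t\Delta_t\le160n\sum_i\mathbb E\sum_t\eta_{t,i}Z_{t,i}\le320n^{3/2}\sum_i\sqrt{\mathbb E\Lambda_{T,i}}.$$
Let $y^*$ attain the minimum in (2), and put $p^*=(1-1/T)\delta_{y^*}+p^\circ/T$. The total loss of $p^*$ is at most $L_T^*+3d$. By Lemma 10,
$$\mathbb E\,\Psi_T(p^*)\le\sum_i\mathbb E\frac{170n^2}{\eta_{T,i}}\le1360\,dn^2+170n^{3/2}\sum_i\sqrt{\mathbb E\Lambda_{T,i}}.$$
Averaging Lemma 3 over $y\sim p^*$ and summing over rounds and coordinates gives
$$R_T\le\mathbb E\sum_t\big(\hat\ell_t(p_t)-\hat\ell_t(p^*)\big)+5d.$$
Lemma 1 completes the proof. ∎

## 6. A polynomial-time variant and the proof of Theorem 8

The joint distribution $p_t$ is what makes FTRL-Mid expensive. We now keep only its mean and a relaxed description of each marginal, and let the convex program choose a Gaussian that fits inside these marginals.

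Exploring in an ellipsoid determined by the regularizer goes back to Abernethy et al. (2008). The Lagrange multipliers below play the role of the barrier weights of Lee and Sidford (2014). Our estimates are related to the Gaussian surrogates of Lattimore and György (2023) and Fokkema et al. (2024).

### 6.1 The algorithm

We normalize all $N$ coordinates of $\mathcal P$ and shrink it to $\mathcal P'$ as in Section 3, with $N$ in place of $d$. Shrinking costs at most $d$ in total. In this section,
$$n=\lceil\log_2(4NT^2)\rceil,\qquad\varepsilon=2^{-n},\qquad\rho=10\sqrt n,\qquad\beta=\frac1{16n\rho}.$$
The symbol $\lesssim$ hides factors polynomial in $n$. The index $i$ runs up to $N$, while $j$ and $k$ run up to $d$.

A *state* is a pair $(u,A)$. Each $u_i:[0,1]\to[\varepsilon,1-\varepsilon]$ is a step function; think of $u_i(x)$ as the probability that coordinate $i$ exceeds $x$. With $H$ the binary entropy in nats, let
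$$\mu_i=\int_0^1u_i,\qquad\sigma_i=\int_0^1H(u_i),\qquad m_i=\int_0^1\big|u_i-\mathbb 1_{[0,\mu_i)}\big|.$$
The matrix $A\in\mathbb R^{N\times d}$ has rows $A_i$, and its columns lie in $V$. We require
$$\mu\in\mathcal P',\qquad A_{jj}>0,\qquad\|A_i\|_2\le\sigma_i.$$
Since $\sigma_i$ is concave in $u$, the states form a convex set. Our regularizer is the convex function
$$\Phi(u,A)=-\sum_j(\log\sigma_j+\log A_{jj}).$$
For the tuning, let $\Lambda_t=\sum_j\Lambda_{t,j}$, $S_t=\min\{t/d,\ \Lambda_t/d^{7/4}\}$ and $\eta_0=1/(32n\rho^2\sqrt d)$.

> **Algorithm 2: FTRL-Gauss.** For $t=1,\dots,T$:
>
> 1. Set $\eta_t=\eta_0/\sqrt{1+S_{t-1}}$, and choose the state $(u,A)$ that minimizes
> $$\Phi(u,A)/\eta_t+\sum_{s<t}\sum_j\int\hat g_{s,j}\,u_j.$$
> 2. Draw $\xi\sim\mathcal N(0,I_d)$. Let $W=\mu+\beta A\xi$, $\tau_i=\beta\|A_i\|_2$ and $z_j=(W_j-\mu_j)/\tau_j$.
> 3. Let $\mathcal E$ be the event that $|\xi_j|\le\rho$ and $|W_i-\mu_i|\le\rho\tau_i$ for all $i,j$. Play the first $d$ coordinates of $W$ on $\mathcal E$, and those of $\mu$ otherwise.
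> 4. Set
> $$\hat g_{t,j}(x)=\mathbb 1_{\mathcal E}\,Z_{t,j}\Big(\frac{\xi_j}{\beta A_{jj}}+\frac{2(z_j^2-1)}{m_j}\operatorname{sign}(x-\mu_j)\Big).$$

The accumulated estimates have fewer than $t$ breakpoints per coordinate. Averaging $u_i$ between breakpoints preserves the linear terms and does not decrease $\sigma_i$. Hence Step 1 is a convex program of the size claimed in Theorem 8.

For $v\in[\varepsilon,1-\varepsilon]$, we have $\varepsilon\le H(v)\le2n\min\{v,1-v\}$. Also, the two sides of $\mu_i$ contribute equally to $m_i$. It follows that
$$\varepsilon\le\sigma_i\le2nm_i,\qquad\varepsilon\le m_i\le2\min\{\mu_i,1-\mu_i\},\qquad\rho\tau_i\le m_i/8.\tag{6}$$
In particular, $W\in\mathcal P$ on $\mathcal E$, so the actions are feasible.

### 6.2 Analysis

We apply Lemma 1 with $\Psi_t=(\Phi-\min\Phi)/\eta_t$ and $\hat\ell_t(u,A)=\sum_j\int\hat g_{t,j}u_j$. Fix a round and condition on the past. For another state $(u',A')$, let $\mathrm{KL}_i=\int\mathrm{kl}(u_i',u_i)$, where $\mathrm{kl}$ is the binary relative entropy.

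**Lemma 12.** *There are numbers $\nu_i\ge0$ such that, for every state $(u',A')$ and every $v\in V$,*
$$\eta_t\big(F_t(u',A')-F_t(u,A)\big)\ge\sum_i\nu_i\mathrm{KL}_i+\sum_j\frac{\mathrm{KL}_j}{\sigma_j},\qquad\frac{v_j}{A_{jj}}=\sum_i\frac{\nu_i}{\sigma_i}A_{ij}v_i.\tag{7}$$
*The positive semidefinite matrix $R=A^\top\operatorname{diag}(\nu_i/\sigma_i)A$ satisfies $A_{jk}=A_{jj}R_{jk}$, and in particular $R_{jj}=1$. Moreover, $A_{jj}\ge\varepsilon/d$.*

*Proof.* The constraints $\|A_i\|_2\le\sigma_i$ can be met strictly by shrinking $A$, so they have Lagrange multipliers $\nu_i$ for the objective $\eta_tF_t$. The chosen state minimizes the Lagrangian, and $\|A_i\|_2=\sigma_i$ whenever $\nu_i>0$.

The Bregman divergence of $-\sigma_i$ is $\mathrm{KL}_i$, and that of $-\log\sigma_j$ is at least $\mathrm{KL}_j/\sigma_j$. This gives the inequality in (7). Differentiating the Lagrangian along $v$ in column $j$ gives the identity.

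Taking $v$ to be column $k$ of $A$ yields $A_{jk}=A_{jj}R_{jk}$. Then $\sum_i\nu_i\sigma_i=\operatorname{tr}R=d$, so $\sum_i\nu_i\le d/\varepsilon$. By our normalization, there is $v\in V$ with $v_j=1$ and $\|v\|_\infty\le1$. For this $v$, the identity gives $1/A_{jj}\le\sum_i\nu_i$. ∎

To use Gaussian calculus, we extend the losses to the real line. Let $\delta_j=\min\{\mu_j,1-\mu_j\}$. Keep $f_{t,j}$ on $[\mu_j-\delta_j/2,\,\mu_j+\delta_j/2]$, continue it along its tangents, and take the positive part. The resulting function $f_j$ is convex and nonnegative. It is at most $f_{t,j}$ on $[0,1]$, and it agrees with $f_{t,j}$ at the point played. Its Lipschitz constant is at most
$$G_j=2/\delta_j\le\min\{4NT,\ 4/m_j\}.$$
By (6), $\tau_jG_j\le1$.

Gaussian tail bounds give $\mathbb P[\mathcal E^c]\le\varepsilon^{70}$. By (6) and Lemma 12, every variable below whose expectation we split over $\mathcal E$ and $\mathcal E^c$ has $L^2$ norm $O(\varepsilon^{-10})$. By the Cauchy–Schwarz inequality, inserting or removing $\mathbb 1_{\mathcal E}$ therefore changes its expectation by $O(\varepsilon)$. For example, the learner's expected loss on coordinate $j$ is $\lambda_j=\mathbb Ef_j(W_j)+O(\varepsilon)$.

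For $y\in\mathcal P'$, let $u_i^y=\varepsilon+(1-2\varepsilon)\mathbb 1_{[0,y_i')}$, where $y_i'$ is chosen so that $\int u_i^y=y_i$. The function $u^y_i$ is within $2\varepsilon$ of $\mathbb 1_{[0,y_i)}$ in $L^1$.

**Lemma 13.** *For every $y\in\mathcal P'$ and every $j$,*
$$\lambda_j-f_{t,j}(y_j)\le\mathbb E\int\hat g_{t,j}\,(u_j-u_j^y)+O(1/T).$$

*Proof.* Drop the index $j$. Let $g=\mathbb Ef'(W)$, $\kappa=\mathbb E[zf'(W)]$ and $\gamma=2\tau/m\le1/\rho$. The tangent gap $D(x)=f(x)-f(W)-f'(W)(x-W)$ is nonnegative, and
$$f(y)-f(\mu)-f'(W)(y-\mu)=D(y)-D(\mu).$$
Multiply this identity by $1+\gamma z\operatorname{sign}(y-\mu)$, which lies in $[0,2]$ on $\mathcal E$, and take expectations. This gives
$$f(y)-f(\mu)-g(y-\mu)-\gamma\kappa|y-\mu|\ge-2\,\mathbb ED(\mu)-O(\varepsilon).$$
Now $\mathbb ED(\mu)=f(\mu)-\mathbb Ef(W)+\tau\kappa$ and $\mathbb Ef(W)\ge f(\mu)$. Since $2\tau=\gamma m$, we obtain
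$$\mathbb Ef(W)-f(y)\le g(\mu-y)+\gamma\kappa\big(m-|y-\mu|\big)+O(\varepsilon)=\int\bar g\,\big(u-\mathbb 1_{[0,y)}\big)+O(\varepsilon),$$
where $\bar g(x)=g+\gamma\kappa\operatorname{sign}(x-\mu)$. As $|\bar g|\le2G\le8NT$, replacing the indicator by $u^y$ costs at most $4/T$.

Finally, Gaussian integration by parts gives
$$\mathbb E[\xi_jf(W)]=\beta A_{jj}\,g,\qquad\mathbb E[(z^2-1)f(W)]=\tau\kappa.$$
Hence $\mathbb E\hat g=\bar g+O(\varepsilon)$ uniformly. ∎

**Lemma 14.** *We have $\mathbb E\Delta_t\lesssim\eta_t\big(\min\{d,\ d^{1/4}\sum_j\lambda_j\}+d^{5/4}\varepsilon\big)$.*

*Proof.* Off $\mathcal E$, we have $\Delta_t=0$. Write $f_j$ and $f_j'$ for the values at $W_j$, and let $R_j$ be row $j$ of $R$. Define
$$b_j=\beta A_{jj}f_j',\qquad q_j=\tau_j|f_j'|\le1,\qquad\chi_j=\mathbb 1\{q_j>d^{-1/4}\},\qquad\zeta_j=Z_{t,j}\xi_j-\chi_jb_j.$$
By Lemma 12, $q_j=|b_j|\,\|R_j\|_2\ge|b_j|$.

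*Step 1: splitting the estimate.* On $\mathcal E$, we have $\hat g_{t,j}=\zeta_j/(\beta A_{jj})+s_j$, where
$$s_j(x)=\chi_jf_j'+\frac{2Z_{t,j}(z_j^2-1)}{m_j}\operatorname{sign}(x-\mu_j).$$
By (6), $\sigma_j|s_j|\le2n(4\chi_j+2\rho^2Z_{t,j})$. The identity in (7), applied to $v=\mu-\mu'$, moves the first part of the estimate onto the constraints:
$$\sum_j\int\hat g_{t,j}(u_j-u_j')=\sum_i\frac{\nu_i(A\zeta)_i}{\beta\sigma_i}\int(u_i-u_i')+\sum_j\int s_j(u_j-u_j').$$
For $|c|\le1$ and $v,v'\in(0,1)$, the variational formula for relative entropy gives
$$c(v-v')-\mathrm{kl}(v',v)\le cv+\log(1-v+ve^{-c})\le c^2v(1-v)\le c^2H(v).$$
We use this with $c=\eta_t(A\zeta)_i/(\beta\sigma_i)$ against the term $\nu_i\mathrm{KL}_i$ in (7), and with $c=\eta_t\sigma_js_j(x)$ against $\mathrm{KL}_j/\sigma_j$. Both choices have $|c|\le1$, because $|(A\zeta)_i|\le\sigma_i\|\zeta\|_2\le2\rho\sqrt d\,\sigma_i$ and $\eta_t\le\eta_0$. We obtain
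$$\Delta_t\lesssim\eta_t\mathbb 1_{\mathcal E}\Big(\zeta^\top R\zeta+\sum_j(\chi_j+Z_{t,j})\Big).\tag{8}$$

*Step 2: the quadratic form.* On $\mathcal E$, write $\zeta=\zeta^0+\zeta^1+\zeta^2$, where
$$\zeta_j^0=f_j\xi_j-b_j,\qquad\zeta_j^1=(Z_{t,j}-f_j)\xi_j,\qquad\zeta_j^2=(1-\chi_j)b_j.$$
For Lipschitz functions $\varphi,\varphi'$ of $\xi$, we have the Gaussian identity (Nualart, 2006, Section 1.3)
$$\mathbb E\big[(\varphi\xi_j-\partial_j\varphi)(\varphi'\xi_k-\partial_k\varphi')\big]=\mathbb 1\{j=k\}\,\mathbb E[\varphi\varphi']+\mathbb E[\partial_k\varphi\,\partial_j\varphi'].$$
By Lemma 12, the derivative of $f_j(W_j)$ with respect to $\xi_k$ is $R_{jk}b_j$. Using $|R_{jk}|\le1$ and $2|b_jb_k|\le b_j^2+b_k^2$, we get
$$\mathbb E\big[(\zeta^0)^\top R\zeta^0\big]=\sum_j\mathbb Ef_j^2+\sum_{j,k}R_{jk}^3\,\mathbb E[b_jb_k]\le\sum_j\mathbb E\big[f_j^2+q_j^2\big].$$
Since the errors are uncorrelated and $R_{jj}=1$, we have $\mathbb E[\mathbb 1_{\mathcal E}(\zeta^1)^\top R\zeta^1]\le\rho^2\sum_j\lambda_j$. Two applications of the Cauchy–Schwarz inequality give
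$$(\zeta^2)^\top R\zeta^2\le\|\zeta^2\|_2\sum_j(1-\chi_j)q_j\le\sqrt d\sum_j(1-\chi_j)q_j^2.$$
By the choice of $\chi_j$, we have $\chi_j+\sqrt d\,(1-\chi_j)q_j^2\le\min\{1,d^{1/4}q_j\}$. Since $R$ is positive semidefinite, substituting the three bounds into (8) yields
$$\mathbb E\Delta_t\lesssim\eta_t\sum_j\big(\lambda_j+\varepsilon+\min\{1,\ d^{1/4}\mathbb Eq_j\}\big).$$

*Step 3: the slopes.* As $f_j$ is convex and nonnegative,
$$q_j\le\rho\big(f_j(W_j+\tau_j/\rho)+f_j(W_j-\tau_j/\rho)\big).$$
These two shifts multiply the density of $W_j$ by at most $e^{|z_j|/\rho}$, which is at most $e$ on $\mathcal E$. Hence $\mathbb Eq_j\lesssim\lambda_j+\varepsilon$, and the lemma follows. ∎

It remains to sum over the rounds. Let $x_t\in[0,1]$ be the increment in round $t$ of whichever of the sequences $t/d$ and $\Lambda_t/d^{7/4}$ attains the minimum in $S_{t-1}$. Then
$$\min\Big\{d,\ d^{1/4}\sum_j\lambda_{t,j}\Big\}\le d^2\,\mathbb E[x_t\mid\mathcal F_{t-1}].$$
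Apply (5) to each of the two sequences, up to the last round in which it is selected. At that point, the sequence is at most $1+S_T$. Thus $\sum_t\eta_tx_t\le4\eta_0\sqrt{1+S_T}$, and Lemma 14 gives
$$\mathbb E\sum_t\Delta_t\lesssim d^{3/2}\,\mathbb E\sqrt{1+S_T}.$$
Let $(u^\circ,A^\circ)$ minimize $\Phi$, and let $y\in\mathcal P'$. Since all the $\sigma_i$ lie in $[\varepsilon,1]$, the pair $(u^y,\varepsilon A^\circ)$ is a state, and its value of $\Phi$ exceeds the minimum by at most $2dn$. Lemmas 1 and 13 now yield
$$R_T\lesssim d^{3/2}\,\mathbb E\sqrt{1+S_T}\le d^{3/2}+\min\Big\{d\sqrt T,\ d^{5/8}\sqrt{L_T^*+R_T}\Big\}.$$
Solving for $R_T$ as in Corollary 6 proves Theorem 8. ∎

## 7. Discussion

**Why convex decision sets?** With linear losses, every set is as easy as its convex hull. With convex losses this fails, even in the plane.

Let $k=\lfloor T^{1/5}\rfloor\ge2$, and allow only the points $(j/k,\sqrt{1-j^2/k^2})$ for $j=1,\dots,k$. The losses $1/4+x_1^2/2$ and $x_2^2/2$ give all these points the same total loss. Let the feedback be independent Bernoulli variables. Under these losses, some point $j$ is played at most $T/k$ times in expectation.

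Now lower the first loss at $j/k$ by $\Delta=c\sqrt{k/T}\le k^{-2}$ and interpolate linearly between the grid points, which keeps it convex. The relative entropy between the two resulting histories is $O(c^2)$. For a small constant $c$, Pinsker's inequality shows that point $j$ is still played at most $3T/4$ times in expectation. The regret is therefore at least $\Delta T/4=\Omega(T^{3/5})$. Some assumption such as the one in Corollary 7 is thus necessary.

**Vector-valued components.** Losses of the form $\sum_if_{t,i}(\langle a_i,x\rangle)$ with fixed known vectors $a_i$ are covered by applying our results to the image of the decision set under $x\mapsto(\langle a_i,x\rangle)_i$. The bound of Corollary 6 then depends on the number of terms and not on the dimension of $x$. Components that depend on two or more linear forms are not covered, since inequality (1) compares points on a common ray. We do not know whether $\tilde O(\sqrt{dL_T^*})$ remains attainable for them.

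**Remaining gaps.** We have not obtained the optimal first-order rate in polynomial time. The extra factor $d^{1/8}$ in Theorem 8 comes entirely from the term $\zeta^2$ in Lemma 14, which describes losses that are small but steep near the current action. Our guarantees also hold only in expectation, and we leave high-probability bounds against adaptive environments open.

## Appendix A. Some technical proofs

*Proof of Lemma 1.* Put $\Psi_{T+1}=\Psi_T$. Since $F_{t+1}\ge F_t+\hat\ell_t$, the definition of $\Delta_t$ gives
$$\inf F_{t+1}\ge\inf F_t+\hat\ell_t(u_t)-\Delta_t.$$
Sum over $t$, and use $\inf F_1\ge0$ and $\inf F_{T+1}\le\Psi_T(u)+\sum_t\hat\ell_t(u)$. ∎

*Proof of (4).* With $r=a'/a$ and $s=w'/w$, direct differentiation gives
$$D_\psi\big((a',w'),(a,w)\big)=w\,(2s\log s-s\log r+r-2s+1).$$
The expression to be maximized is therefore
$$w\big(z-(1+z)r+s\log r-2s\log s+2s-1\big).$$
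The best choice of $r$ is $s/(1+z)$, which leaves $w\big(z-1+s-s\log(s(1+z))\big)$. The best choice of $s$ is $1/(1+z)$, which gives
$$w\Big(z-1+\frac1{1+z}\Big)=\frac{wz^2}{1+z}.\qquad∎$$
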